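# Ratchet Effect and Exact Residuals in Observer-Based Performance-Barrier Event-Triggered Control of $2\times2$ Linear Hyperbolic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Performance-barrier event-triggered control (P-ETC) postpones control updates by feeding the gap between a Lyapunov function and a decaying barrier into the trigger, with a gain $c$. Under output feedback, Somathilake and Diagne take the barrier to be the discounted running maximum of an estimated Lyapunov function, and obtain global exponential stability (GES) for every $c$. In this article, we ask how accurately that function has to be evaluated. For their $2\times2$ linear hyperbolic PDEs, with sufficiently smooth coefficients, reflections $0<|\rho q|<1/2$, and a nonzero feedback, we bound the worst-case response from both sides using scalar differential equations with maxima. When the leakage rate $\eta$ of the trigger is the slowest certified dissipation rate, this gives a necessary and sufficient condition for GES under continuous periodic relative errors, and the exact error margin $\min\{1,\eta/(2c)\}$. For any $\eta$ and large $c$, a relative error of order $1/c$ can freeze the input for all initial conditions, and rounding to a fixed geometric grid destroys attractivity. We then show that the running maximum is unnecessary, because the residual of a full-state Lyapunov function can be computed exactly from the boundary measurement. The resulting trigger gives GES for every $c$ and every relative error bounded by a constant below one.

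## I. Introduction

In event-triggered control (ETC), an actuator holds its value until a monitored condition calls for a new one [2]. Dynamic triggers base this decision on an auxiliary variable that stores unused decrease of a Lyapunov function, which tends to lengthen the dwell-times [3]. For $2\times2$ linear hyperbolic partial differential equations (PDEs), such triggers have been combined with the backstepping design of [4] to obtain exponential convergence under output feedback [5], and later GES [6].

P-ETC was introduced by Ong and Cortés [7] and carried over to PDEs under state feedback in [8], [9]. It lets the Lyapunov function rise as long as it stays below a barrier fixed by the initial state. The distance to the barrier, called the performance residual, enters the trigger with a gain $c$. Under output feedback the initial state is unknown. Somathilake and Diagne [1] therefore use the discounted running maximum of a Lyapunov function $\hat V$ built from the observer, and they prove GES with no restriction on $c$.

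Evaluating $\hat V$ takes two Volterra transformations and a spatial integral, so no implementation knows it exactly. For a fixed barrier, tolerance of evaluation errors is among the advantages noted in [7]. A running maximum, however, records every overestimate. The residual then pushes $\hat V$ up toward the record, and the next overestimate sets a higher one. The barrier can thus act as a ratchet. Noise in ETC is usually studied because it causes too many events [10], [11]. Here it causes too few, and to our knowledge this effect has not been analyzed.

In this article, we establish the following under Assumption 1 below. Here $\eta$ is the leakage rate of the dynamic variable and $\nu\le\eta$ is the certified dissipation rate. The designer obtains $\nu=\eta$ by taking $\eta$ small enough.

1. Scalar equations bound the worst-case response from above and below. For $\nu=\eta$ and a continuous periodic relative error, one scalar exponent decides GES (Theorem 1).
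2. All continuous relative errors of size $\sigma<1$ are tolerated if $2c\sigma<\nu$, and some are not if $2c\sigma>\eta$. A continuous periodic error of unbounded variation, however small, destroys attractivity for all large $c$ (Theorem 2).
3. For large $c$, an error of size $O(1/c)$ can prevent the input from ever changing, for every initial condition (Theorem 3). Rounding alone also destroys attractivity (Theorem 4).
4. A full-state residual is exactly computable from the measurement. It gives GES for all $c$ and all $\sigma<1$. Under exact evaluation and from the same history, its next event comes no earlier than that of [1] (Theorem 5).

The comparison argument is in the tradition of Halanay's inequality [13] and of equations with maxima [14]. Thresholds driven by the output estimation error appear in [1], [5], and in the abstract framework of [12]. Accounting for an unknown initial state through the energy of that error is an old idea in set-membership estimation [15]. We use it to recover the performance residual.

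Section II describes the system and the error models. Section III analyzes the running maximum, and Section IV presents the exact residual. An example and conclusions follow in Sections V and VI.

### A. Notations

We write $\|\cdot\|$ for the spatial $L^2$ norm, $u[t]=u(\cdot,t)$, and $s_+=\max\{s,0\}$. The positive variation of $h$ on $[0,P]$ is $\mathrm{Var}^+(h)\in[0,\infty]$. The letter $C$ denotes positive constants that depend only on the plant and on the design parameters other than $c$. Constants $C'$ may also depend on $c$ and on the error signal. Neither depends on time or on the initial condition. Boundary traces of $L^2$ solutions are locally square integrable, and differential relations hold almost everywhere.

## II. Preliminaries and Problem Statement

For $x\in[0,1]$ and $t\ge0$, consider
$$
\begin{aligned}
&\partial_tu=-\lambda_1(x)\partial_xu+c_1(x)v,\qquad \partial_tv=\lambda_2(x)\partial_xv+c_2(x)u,\\
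&u(0,t)=qv(0,t),\qquad v(1,t)=\rho u(1,t)+U(t),
\end{aligned}\tag{1}
$$
with measurement $y(t)=v(0,t)$. Let $\phi_i(x)=\int_0^xd\xi/\lambda_i(\xi)$ and $T=\phi_1(1)+\phi_2(1)$.

**Assumption 1.** The speeds $\lambda_i\in\mathcal C^2([0,1])$ are positive, $c_i\in\mathcal C^1([0,1])$, and $0<|\rho q|<1/2$. The feedback functional $\mathcal K$ in (5) is not zero.

The last condition excludes only plants on which the controller never acts.

### A. Output Feedback Control and its Emulation

We recall the construction of [1, Sec. II]. With the measured signal $\tilde y(t)=y(t)-\hat v(0,t)$, the observer is
$$
\begin{aligned}
&\partial_t\hat u=-\lambda_1\partial_x\hat u+c_1\hat v+p_1\tilde y,\qquad \partial_t\hat v=\lambda_2\partial_x\hat v+c_2\hat u+p_2\tilde y,\\
&\hat u(0,t)=qy(t),\qquad \hat v(1,t)=\rho\hat u(1,t)+U(t).
\end{aligned}\tag{2}
$$
Write $z=(u,v,\hat u,\hat v)$, with initial value $z^0\in L^2((0,1);\mathbb R^4)$. The input is $U(t)=U^c(t_j)$ on $[t_j,t_{j+1})$, where $t_0=0$, and the holding error is $d=U-U^c$.

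For the gains $p_1,p_2$ of [1], a boundedly invertible transformation takes $(u-\hat u,v-\hat v)$ to a solution of
$$
\partial_t\tilde\alpha=-\lambda_1\partial_x\tilde\alpha,\quad \partial_t\tilde\beta=\lambda_2\partial_x\tilde\beta,\quad \tilde\alpha(0,t)=0,\quad\tilde\beta(1,t)=\rho\tilde\alpha(1,t),\tag{3}
$$
with $\tilde y=\tilde\beta(0,\cdot)$. Hence the observer error and $\tilde y$ vanish after time $T$. A second such transformation takes $(\hat u,\hat v)$ to a solution of
$$
\begin{aligned}
&\partial_t\hat\alpha=-\lambda_1\partial_x\hat\alpha+\bar p_1\tilde y,\qquad\partial_t\hat\beta=\lambda_2\partial_x\hat\beta+\bar p_2\tilde y,\\
&\hat\alpha(0,t)=q\hat\beta(0,t)+q\tilde y,\qquad\hat\beta(1,t)=\rho\hat\alpha(1,t)+d,
\end{aligned}\tag{4}
$$
with bounded functions $\bar p_i(x)$. The sampled signal is the backstepping feedback
$$
U^c=\mathcal K(\hat u,\hat v)=\int_0^1\big(N^\alpha\hat\alpha+N^\beta\hat\beta\big)dx.\tag{5}
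$$
By [1, Lemma 1] (see also [5, Lemma 2]), there are constants $\varepsilon_i\ge0$ such that, between events,
$$
\dot d^2\le\varepsilon_0d^2+\varepsilon_1\|\hat\alpha[t]\|^2+\varepsilon_2\|\hat\beta[t]\|^2+\varepsilon_3\hat\alpha(1,t)^2+\varepsilon_4\tilde y^2.\tag{6}
$$

### B. Triggering with an Inexact Lyapunov Function

Fix positive $\eta,a_1,a_2,\kappa_1,\dots,\kappa_4,c$, and $\omega_1>\omega_0>0$. Choose $\mu>0$ with $\chi:=e^{-\mu\phi_1(1)}-4\rho^2q^2e^{\mu\phi_2(1)}>0$, and choose $\delta,\nu_0>0$ with $\delta+\nu_0<\mu$. Define
$$
\begin{aligned}
V_1&=A\int_0^1\Big(\frac{e^{-\mu\phi_1}}{\lambda_1}\hat\alpha^2+\frac{2q^2e^{\mu\phi_2}}{\lambda_2}\hat\beta^2\Big)dx,\\
Q&=\kappa_1\|\hat\alpha[t]\|^2+\kappa_2\|\hat\beta[t]\|^2+\kappa_3\hat\alpha(1,t)^2+\kappa_4\tilde y^2.
\end{aligned}
$$
Take $A$ so large that $A\chi\ge\kappa_3+\varepsilon_3/a_2$ and, for all profiles,
$$
(\kappa_1+\varepsilon_1/a_2)\|\hat\alpha\|^2+(\kappa_2+\varepsilon_2/a_2)\|\hat\beta\|^2\le(\mu-\delta-\nu_0)V_1 .
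$$
Following [1], set
$$
a_0=4Aq^2e^{\mu\phi_2(1)}+\frac{\varepsilon_0}{a_2},\qquad\theta=a_2\omega_0^2+a_1\omega_0+a_0,\qquad\nu=\min\{\nu_0,a_1,\eta\},
$$
and fix $\gamma\in(0,\nu]$. The minimum dwell-time is $\tau=\int_{\omega_0}^{\omega_1}ds/(a_2s^2+a_1s+a_0)$. The discounted running maximum of a signal $X$ is
$$
\mathcal M[X](t)=\sup_{0\le s\le t}e^{-\gamma(t-s)}X(s).
$$

**Definition 1.** Let $f(t_j)=\omega_1$, let $\dot f=-a_2f^2-a_1f-a_0$ on $(t_j,t_j+\tau)$, and let $f=\omega_0$ on $[t_j+\tau,t_{j+1})$. Let $m(0)=0$, let $m(t_j)=\omega_0d(t_j^-)^2$ for $j\ge1$, and after $t_j$ let
$$
\dot m=-\eta m-\theta d^2\,\mathbf 1_{\{t>t_j+\tau\}}+Q+cW.\tag{7}
$$
The next event is $t_{j+1}=\inf\{t\ge t_j+\tau: m(t)<0\}$, computed with the input held, where $\inf\emptyset=\infty$. Here
$$
\hat V=V_1+fd^2+m,\qquad B=\mathcal M[X],\qquad W=B-X,\tag{8}
$$
and $X$ is the *reading* of $\hat V$ available to the trigger.

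The mechanism of [1] is the case $X=\hat V$. We keep every other quantity exact and consider three readings. In the first two, $g$ is a continuous function of time with $|g|\le\sigma<1$.

- **(R1) Relative error:** $X=(1+g)\hat V$.
- **(R2) Error in the spatial integral only:** $X=\hat V+gV_1$.
- **(R3) Rounding:** Let $0<r\le1/3$ and $\hat V(0)>0$. The value $X(0)$ is $\hat V(0)$ rounded down to the grid $\{e^{nr}:n\in\mathbb Z\}$. Afterwards $X$ is held, and it is reset to $\hat V$ whenever $\hat V$ reaches $e^{\pm r}X$.

In each case $|X-\hat V|\le\sigma\hat V$, with $\sigma=e^r-1<1/2$ for (R3).

Since $W\ge0$, we have $m\ge0$ on $[t_j,t_j+\tau]$, and the triggering rule keeps $m\ge0$ afterwards. Moreover $m(t_j^-)=0$, so $\hat V$ is continuous across events and locally absolutely continuous.

Solutions exist and are unique for all $t\ge0$. The PDEs are well posed between events [1, Prop. 1], events are at least $\tau$ apart, and under (R1) or (R2) the right side of (7) is Lipschitz in $m$ for the supremum norm. Under (R3), resets of $X$ can accumulate only at a first zero of $\hat V$. No such zero exists: just before it, $B\ge e^{-\gamma t}X(0)$ and (7) would force the nonnegative variable $m\le\hat V$ to increase strictly.

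The following lemma collects the estimates used below.

**Lemma 1.** *Let $\Theta=\max\{\eta,\theta/\omega_0\}$. There is $D>0$, independent of $c$ and of the reading, such that every solution satisfies*
$$
\dot V_1\le C(d^2+Q),\qquad\dot{\hat V}\le-\nu\hat V+D\tilde y^2+cW,\tag{9}
$$
$$
\int_s^t(Q+cW)\,dt'\le\big(1+\Theta(t-s)\big)\max_{[s,t]}\hat V,\qquad0\le s\le t.\tag{10}
$$
*At every event $t_j$ with $j\ge1$,*
$$
\hat V(t_j)\le C\,d(t_j^-)^2,\qquad B(t_j)\le(C+\theta/c)\,d(t_j^-)^2.\tag{11}
$$

*Proof.* Integration by parts in (4) and Young's inequality give, for some $D_1>0$,
$$
\dot V_1\le-(\mu-\delta)V_1-A\chi\hat\alpha(1,t)^2+4Aq^2e^{\mu\phi_2(1)}d^2+D_1\tilde y^2 .
$$
This proves the first bound in (9). Add (7) and $\frac{d}{dt}(fd^2)\le(\dot f+a_2f^2)d^2+\dot d^2/a_2$, and use (6). The coefficient of $d^2$ equals $-a_1f$ both before and after $t_j+\tau$. The choice of $A$ then gives the second bound, with $D=D_1+\kappa_4+\varepsilon_4/a_2$.

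For (10), integrate (7). The jumps of $m$ are nonnegative, $0\le m\le\hat V$, and $\eta m+\theta d^2\le\Theta\hat V$.

For (11), continue the solution past $t_j$ without updating, and choose $\kappa_0>0$ with $Q\ge\kappa_0V_1$. Along this continuation, near $t_j$,
$$
\dot m\ge-\eta m-\theta d^2+\kappa_0V_1+c\Big(e^{-\gamma(t-t_j)}B(t_j)-2(V_1+fd^2+|m|)\Big)_+ .
$$
The right side is continuous. It cannot be positive at $t_j$, because $m$ vanishes there and takes negative values arbitrarily soon afterwards. Hence
$$
\kappa_0V_1(t_j)+c\big(B(t_j)-2\hat V(t_j)\big)_+\le\theta d(t_j^-)^2 .
$$
Since $\hat V(t_j)=V_1(t_j)+\omega_0d(t_j^-)^2$, both bounds follow. ∎

For the observer error we use
$$
V_2=D\int_0^1\Big(\rho^2e^{\gamma T}\frac{e^{-\gamma\phi_1}}{\lambda_1}\tilde\alpha^2+\frac{e^{\gamma\phi_2}}{\lambda_2}\tilde\beta^2\Big)dx .
$$
This is the corresponding functional of [1] with $\gamma$ in place of $\mu$. Along (3), the boundary terms at $x=1$ cancel and $\dot V_2=-\gamma V_2-D\tilde y^2$. Therefore
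$$
e^{\gamma t}V_2(t)+D\int_0^te^{\gamma s}\tilde y(s)^2ds=V_2(0).\tag{12}
$$
The full-state Lyapunov function $V=\hat V+V_2$ satisfies
$$
\|z[t]\|^2\le CV(t),\qquad V(0)\le C\|z^0\|^2.\tag{13}
$$

## III. The Running-Maximum Barrier under Evaluation Errors

In this section, we determine which errors the mechanism of Definition 1 tolerates. Let $\Gamma(t)=\sup_{z^0\ne0}\|z[t]\|^2/\|z^0\|^2$, so that GES means exponential decay of $\Gamma$. We say that *attractivity fails* if there are arbitrarily small initial conditions for which the plant state does not tend to zero.

### A. Reduction to a Scalar Equation

Consider (R1) and put $G=1+g$. For $a\ge\gamma$, define
$$
F_a[\zeta]=-a\zeta+c\big(\mathcal M[G\zeta]-G\zeta\big),
$$
and let $\zeta_a$ be the solution of
$$
\dot\zeta_a=F_a[\zeta_a],\qquad\zeta_a(0)=1.\tag{14}
$$
It exists globally and is unique, since $F_a$ is causal and Lipschitz for the supremum norm. The function $e^{at}\zeta_a(t)$ is nondecreasing.

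**Lemma 2.** *Let $w_1,w_2$ be continuous on $[0,s_1]$, and let $s_0\in[0,s_1]$. Suppose that $w_1\le w_2$ and $\mathcal M[Gw_1]\le\mathcal M[Gw_2]$ at $s_0$, and that*
$$
w_1(t)-w_2(t)-\int_{s_0}^t\big(F_a[w_1]-F_a[w_2]\big)ds
$$
*is nonincreasing on $[s_0,s_1]$. Then both inequalities hold throughout $[s_0,s_1]$.*

*Proof.* Let $R(t)=\max_{[s_0,t]}(w_1-w_2)_+$. Then $\mathcal M[Gw_1]-\mathcal M[Gw_2]\le2R$. Wherever $w_1>w_2$, it follows that $F_a[w_1]-F_a[w_2]\le2cR$. Integrating from the last time at which $w_1\le w_2$ gives $R(t)\le2c\int_{s_0}^tR\,ds$. Gronwall's inequality yields $R=0$. ∎

**Lemma 3.** *If $g$ is periodic, the limit $\Lambda_a=\lim_{t\to\infty}t^{-1}\ln\zeta_a(t)$ exists. It is also the exponential growth rate of $b=\mathcal M[G\zeta_a]$. It satisfies $\Lambda_a\ge-\gamma$ and is nondecreasing in $c$.*

*Proof.* Let $P$ be the period. The equation in (14) is positively homogeneous, and its future depends on its past only through the current pair $(\zeta_a,b)$. Since $\zeta_a(nP)\le b(nP)/G(0)$, Lemma 2 gives
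$$
b(nP+t)\le b(nP)\,b(t)/G(0).
$$
Thus $\ln(b(nP)/G(0))$ is subadditive in $n$. By Fekete's lemma and the monotonicity of $e^{\gamma t}b(t)$, the quantity $t^{-1}\ln b(t)$ has a finite limit, which is at least $-\gamma$.

Integrating $\dot\zeta_a\ge-(a+2c)\zeta_a+cb$ over $[t-1,t]$ gives $\zeta_a(t)\ge b(t-1)/C'$. Also $\zeta_a\le b/(1-\sigma)$. Hence $\zeta_a$ and $b$ have the same growth rate. Finally, $F_a$ is nondecreasing in $c$, and Lemma 2 passes this property to $\zeta_a$. ∎

The lower bounds use solutions in which a large observer transient raises the barrier while barely affecting the feedback.

**Lemma 4.** *There is a nonzero steady state $w_e$ of (1), for a suitable constant input, with the following property. For every sufficiently small $\epsilon>0$, there is an initial condition with $\|z^0\|\le2$ and $\hat V(0)\ge1/C$ such that, up to the first event $t_1$,*
$$
(u,v)[t]=\epsilon w_e,\qquad d(t)^2\le C\epsilon^2 .
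$$
*In particular, $V_1+fd^2$ is constant for $\max\{T,\tau\}\le t<t_1$.*

*Proof.* Let $w_e=(u_e,v_e)$ solve the stationary equations of (1) with $w_e(0)=(q,1)$, and put $U_e=v_e(1)-\rho u_e(1)$. Since $\mathcal K\ne0$, there is $\hat w_e$ with $\mathcal K\hat w_e=U_e$. Let $(e_n)$ be an orthonormal sequence in $\ker\mathcal K$, and take
$$
(u^0,v^0)=\epsilon w_e,\qquad(\hat u^0,\hat v^0)=\epsilon\hat w_e+e_n .
$$
The bounds on $\|z^0\|$ and $\hat V(0)$ hold for small $\epsilon$, uniformly in $n$. The first input is $\epsilon U_e$, so the plant rests until $t_1$.

Let $S(t)$ be the $C_0$-semigroup of the observer error, which vanishes for $t\ge T$. Before $t_1$,
$$
d(t)=\epsilon\big(U_e-\mathcal Kw_e+\mathcal KS(t)(w_e-\hat w_e)\big)-\mathcal KS(t)e_n .
$$
The adjoint semigroup is strongly continuous, so the functionals $\mathcal KS(t)$, $0\le t\le T$, form a norm-compact set. Since $e_n\to0$ weakly, $\sup_t|\mathcal KS(t)e_n|\to0$. Choose $n$ so that this supremum is at most $\epsilon$. The last claim holds because the observer is exact after $T$ and $f=\omega_0$ after $\tau$. ∎

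**Theorem 1.** *Under Assumption 1, consider Definition 1 with (R1), and let $I(t)=1+\int_0^tds/\zeta_\eta(s)$. Then*
$$
\frac1{C'I(t)}\le\Gamma(t)\le C\zeta_\nu(t),\qquad t\ge0.\tag{15}
$$
*If $I(\infty)<\infty$, there are arbitrarily small initial conditions for which no event follows $t_0$ and the plant remains at a nonzero steady state.*

*For periodic $g$, GES holds if $\Lambda_\nu<0$, GES fails if $\Lambda_\eta\ge0$, and attractivity fails if $\Lambda_\eta>0$. In particular, if $g$ is periodic and $\eta\le\min\{\nu_0,a_1\}$, then GES holds if and only if $\Lambda_\eta<0$.*

*Proof. Upper bound.* By (9), $\dot{\hat V}\le F_\nu[\hat V]+D\tilde y^2$. Let
$$
k(t)=\hat V(0)+D\int_0^t\frac{\tilde y^2}{\zeta_\nu}\,ds .
$$
As $k$ is nondecreasing, $\mathcal M[Gk\zeta_\nu]\le k\mathcal M[G\zeta_\nu]$. Therefore $\frac d{dt}(k\zeta_\nu)\ge F_\nu[k\zeta_\nu]+D\tilde y^2$, and Lemma 2 gives $\hat V\le k\zeta_\nu$.

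Both $\tilde y$ and $V_2$ vanish after $T$, and $\zeta_\nu\ge e^{-\nu T}$ on $[0,T]$. Thus (12) gives $k\le CV(0)$ and $V_2\le C\zeta_\nu V(0)$. The upper bound follows from (13).

*Lower bound.* Fix a horizon $H\in[0,\infty]$ with $I(H)<\infty$, and write $\zeta=\zeta_\eta$. Take the solution of Lemma 4 with $\epsilon^2=\epsilon_*/I(H)\le\epsilon_*$. We show that it has no event in $(0,H]$ if $\epsilon_*$ is small. All constants below are independent of $H$ and $\epsilon_*$.

Let $s_0=\max\{T,\tau\}+1$. Since $B(t)\ge e^{-\gamma t}X(0)$, there is $b_0>0$ with $B\ge b_0$ on $[0,s_0]$. By (11), $t_1>s_0$ when $\epsilon_*$ is small.

On $[s_0-1,t_1)$ we have $\dot{\hat V}=\dot m$. From (7) and $m\le\hat V$, there is a constant $C_1$ such that
$$
\dot{\hat V}\ge F_\eta[\hat V]-C_1\epsilon^2.\tag{16}
$$
On $[s_0-1,s_0]$, the right side is at least $-(\eta+2c)\hat V+cb_0/2$ for small $\epsilon_*$. Hence $\hat V(s_0)\ge b_1$ for a constant $b_1>0$.

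Choose $k_0>0$ with $2k_0\zeta(s_0)\le b_1$ and $2k_0\mathcal M[G\zeta](s_0)\le b_0$. Now let $k=2k_0$ on $[0,s_0]$ and
$$
k(t)=2k_0-C_1\epsilon^2\int_{s_0}^t\frac{ds}{\zeta(s)},\qquad t\ge s_0 .
$$
If $C_1\epsilon_*\le k_0$, then $k\ge k_0$ up to time $H$. As $k$ is nonincreasing, $\mathcal M[Gk\zeta]\ge k\mathcal M[G\zeta]$, and so $\frac d{dt}(k\zeta)\le F_\eta[k\zeta]-C_1\epsilon^2$ between $s_0$ and $H$.

Suppose that $t_1$ is finite and $t_1\le H$. Lemma 2 and (16) give $\hat V(t_1)\ge k_0\zeta(t_1)$. On $[t_1-1,t_1]$ we have $\zeta\le e^\eta\zeta(t_1)$, so $I(H)\ge e^{-\eta}/\zeta(t_1)$. Together with (11), this yields
$$
\frac{k_0e^{-\eta}}{I(H)}\le\hat V(t_1)\le\frac{C\epsilon_*}{I(H)},
$$
which is false for small $\epsilon_*$. The plant therefore rests at $\epsilon w_e$ up to time $H$.

Finite $H$ gives the lower bound in (15). The case $H=\infty$ gives a solution that rests forever, and it can be scaled down because the closed loop is homogeneous in $z^0$. For periodic $g$, the function $I$ grows subexponentially if $\Lambda_\eta\ge0$ and is bounded if $\Lambda_\eta>0$. This proves the remaining claims. ∎

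### B. Error Margins

We now evaluate the criterion over all errors of a given size, and then for a fixed error as the gain grows.

**Theorem 2.** *Under Assumption 1, consider Definition 1 with (R1).*

*(i) If $2c\sigma<\nu$, GES holds for every continuous $g$ with $|g|\le\sigma$. If $2c\sigma>\eta$, attractivity fails for some periodic $g$ with $|g|\le\sigma$. For $\nu=\eta$, the supremum of the tolerated sizes $\sigma<1$ is thus $\min\{1,\eta/(2c)\}$.*

*(ii) Let $g$ have period $P$, and put $h_a(t)=\ln G(t)-(a-\gamma)t$. Then*
$$
\lim_{c\to\infty}\Lambda_a=\sup_{c>0}\Lambda_a=-\gamma+\frac{\mathrm{Var}^+(h_a)}P.\tag{17}
$$
*Hence GES holds for every $c$ if $\mathrm{Var}^+(h_\nu)<\gamma P$. Attractivity fails for all large $c$ if $\mathrm{Var}^+(h_\eta)>\gamma P$, and in particular if $g$ has unbounded variation on $[0,P]$.*

*Proof.* (i) Let $\lambda=\max\{-\gamma,2c\sigma-a\}$ and $w=e^{\lambda t}$. Since $\lambda\ge-\gamma$, we have $\mathcal M[Gw]\le(1+\sigma)w$. Thus $F_a[w]\le(2c\sigma-a)w\le\dot w$, and Lemma 2 gives
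$$
\zeta_a(t)\le e^{\max\{-\gamma,\,2c\sigma-a\}t}.\tag{18}
$$
Taking $a=\nu$ proves the first claim.

Suppose now that $2c\sigma>\eta$. Choose a continuous $1$-periodic $g_0$ with $|g_0|\le\sigma$ and $g_0(0)=\sigma$, whose mean $\bar g$ satisfies $c(\sigma-\bar g)>\eta$. Put $g(t)=g_0(t/P)$. On $[nP,(n+1)P]$,
$$
\dot\zeta_\eta\ge-(\eta+cG)\zeta_\eta+c(1+\sigma)e^{-\gamma P}\zeta_\eta(nP).
$$
Solving this linear inequality gives, uniformly in $n$ as $P\to0$,
$$
\zeta_\eta((n+1)P)\ge\Big(1+P\big[c(\sigma-\bar g)-\eta\big]+O(P^2)\Big)\zeta_\eta(nP).
$$
So $\Lambda_\eta>0$ for small $P$, and Theorem 1 applies.

(ii) Write $h=h_a$. For the upper bound, we may assume that $h$ has locally bounded variation. Let $h=h(0)+h^+-h^-$ be its Jordan decomposition, and let $w=e^{-at+h^-}$. Then $e^{\gamma t}Gw=e^{h(0)+h^+}$ is nondecreasing, so $F_a[w]=-aw$. Since $e^{at}w$ is nondecreasing, so is $w-\int_0^tF_a[w]\,ds$. Lemma 2 gives
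$$
\zeta_a\le w=e^{-\gamma t+h(0)+h^+}/G .
$$
As $h^+(nP)=n\mathrm{Var}^+(h)$, it follows that $\Lambda_a\le-\gamma+\mathrm{Var}^+(h)/P$ for every $c$.

For the lower bound, let $p=\ln(e^{\gamma t}G\zeta_a)$ and $\bar p(t)=\max_{[0,t]}p$. Then $p-h=\ln\zeta_a+at$, and (14) gives
$$
\frac d{dt}(p-h)=cG\big(e^{\bar p-p}-1\big)\ge c(1-\sigma)(\bar p-p)\ge0.\tag{19}
$$
For any $\xi>0$, we have $\bar p(s+\xi)\ge\max\{p(s),p(s+\xi)\}$. Since $p-h$ is nondecreasing,
$$
\big(h(s+\xi)-h(s)\big)_+\le\big[\bar p(s+\xi)-\bar p(s)\big]+\big[\bar p(s)-p(s)\big].
$$
Average over $s\in[0,t]$ and let $t\to\infty$. For the first bracket, Lemma 3 gives $\bar p(t)/t\to\Lambda_a+\gamma$. For the second, integrate (19). The result is
$$
\frac1{P\xi}\int_0^P\big(h(s+\xi)-h(s)\big)_+ds\le\Lambda_a+\gamma+\frac{\Lambda_a+a}{c\,\xi(1-\sigma)} .
$$
If $\Lambda_a\to\infty$ as $c\to\infty$, the lower bound is trivial. Otherwise the last term tends to zero. The left side is $1/P$ times the positive variation of the moving average $\xi^{-1}\int_s^{s+\xi}h$, which converges uniformly to $h$ as $\xi\to0$. Positive variation is lower semicontinuous under this convergence, which proves (17). The consequences follow from Theorem 1. ∎

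For $g=0$, Lemma 3 and (18) give $\Lambda_\nu=\Lambda_\eta=-\gamma$. By (15), $t^{-1}\ln\Gamma(t)\to-\gamma$ for every $c>0$. The rate guaranteed in [1] is therefore the exact worst-case rate of that mechanism.

### C. Complete Loss of Feedback

The failures above occur for specially chosen initial conditions. The next result holds for all of them, even if only the spatial integral is misread.

**Theorem 3.** *Under Assumption 1, there are $\ell\in(0,1]$ and $K>0$, independent of $c$ and $g$, with the following property. Consider Definition 1 with (R1) or (R2), where $|g|\le1/2$ and $c\ge1/\ell$. If*
$$
c\int_t^{t+\ell}|g(s+1/c)-g(s)|\,ds>K\qquad\text{for all }t\ge0,\tag{20}
$$
*then $U(t)=U^c(0)$ for all $t\ge0$ and every initial condition.*

*Proof.* Write $X=\hat V+gE$, where $E=\hat V$ or $E=V_1$. Suppose that the input changes at an event $t_*$, so that $d_*=d(t_*^-)\ne0$. The interval $J=(t_*-\tau,t_*)$ contains no event.

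*Step 1: upper bounds on $J$.* Since $c\ge1$ and $e^{\gamma t}B$ is nondecreasing, (11) gives $\hat V\le2B\le Cd_*^2$ on $J$. By (10) and (6),
$$
\int_J\big(Q+cW+d^2+\dot d^2\big)dt\le Cd_*^2.\tag{21}
$$
By (9), the positive variations of $V_1$ and $\hat V$ on $J$ are at most $Cd_*^2$. These functions take values in $[0,Cd_*^2]$, so their total variations obey a bound of the same form. So does that of $B$, by the monotonicity of $e^{\gamma t}B$.

*Step 2: a lower bound on $E$.* By (21) and the Cauchy–Schwarz inequality, there is a fixed $\ell_1\in(0,\tau]$ such that $|d-d_*|\le|d_*|/2$ on $J_1=(t_*-\ell_1,t_*)$.

Take a smooth $\psi:[0,1]\to[0,1]$ supported near $x=1$, with $\psi(1)=1$. Define
$$
\Psi_0=\int_0^1\psi\Big(\frac{\rho\hat\alpha}{\lambda_1}+\frac{\hat\beta}{\lambda_2}\Big)dx,\qquad\Psi_1=\int_0^1\psi'\,(\rho\hat\alpha-\hat\beta)\,dx .
$$
By (4),
$$
\dot\Psi_0=d+\Psi_1+b_\psi\tilde y,\qquad b_\psi=\int_0^1\psi\Big(\frac{\rho\bar p_1}{\lambda_1}+\frac{\bar p_2}{\lambda_2}\Big)dx.\tag{22}
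$$
In view of (21), we can fix the support of $\psi$, independently of $c$, $g$, and the solution, so that $|b_\psi|\int_{J_1}|\tilde y|\,dt\le\ell_1|d_*|/4$. Integrating (22) then gives
$$
\ell_1|d_*|/4\le2\sup_{J_1}|\Psi_0|+\ell_1\sup_{J_1}|\Psi_1| .
$$
Hence one of the $|\Psi_i|$ reaches $|d_*|/C$ in $J_1$.

Integration by parts in (4) also gives $\dot\Psi_i^2\le C(d^2+Q)$ for $i=0,1$. Thus $|\Psi_i(s)-\Psi_i(s')|\le C|d_*||s-s'|^{1/2}$ on $J$. Since $\Psi_i^2\le CV_1\le CE$, there is an interval $[t,t+2\ell]\subset J$, with $\ell\in(0,1]$ fixed, on which $E\ge d_*^2/C$.

*Step 3: a bound on the error.* Let $\Delta\varphi(s)=\varphi(s+1/c)-\varphi(s)$. From $gE=B-W-\hat V$,
$$
E(s)|\Delta g(s)|\le|\Delta B(s)|+|\Delta\hat V(s)|+|\Delta E(s)|+W(s)+W(s+1/c).
$$
Multiply by $c$ and integrate over $[t,t+\ell]$. As $1/c\le\ell$, each integral $c\int|\Delta\varphi|\,ds$ on the right is at most the total variation of $\varphi$ on $J$. By Step 1, the right side is at most $Cd_*^2$. By Step 2, $c\int_t^{t+\ell}|\Delta g|\,ds\le C$. Taking $K$ to be this last constant contradicts (20). ∎

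Two classes of errors satisfy (20).

- For $g(t)=\sigma\sin(\pi ct)$, the left side is at least $2c\sigma\ell/\pi$. The amplitude $\sigma=\pi K/(c\ell)$ therefore suffices for all large $c$.
- If $g$ is continuous, periodic, and of unbounded variation on every interval, then (20) holds for all large $c$. Indeed, modulo the period, each window contains one of finitely many fixed intervals. On each of these, $c\int|\Delta g|\,ds\to\infty$ by lower semicontinuity of the variation.

In either case, an observer started at zero produces $U\equiv0$, and the plant runs in open loop.

### D. Finite Precision

Rounding drives the ratchet without any external signal.

**Theorem 4.** *Under Assumption 1, consider Definition 1 with (R3), and suppose that*
$$
cr^2>4(\gamma+\Theta r).\tag{23}
$$
*Then $B(t)>e^{-r}X(0)$ for all $t\ge0$. A solution can tend to zero only if it has finitely many events and its last input value is exactly zero. Moreover, attractivity fails.*

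*Proof.* Let $b=e^{-r}X(0)$ and $L=r/\gamma$, and suppose that $B(t')\le b$ for some $t'$. Put $s=\sup\{t\le t':X(t)\ge X(0)\}$. Then $B(t)\ge X(0)e^{-\gamma(t-s)}$ for $t\ge s$, which forces $t'\ge s+L$.

On $(s,s+L]$, the reading is a grid value below $X(0)$. Hence $X\le b$, $\hat V\le2b$, and
$$
W(t)\ge b\big(e^{\gamma(s+L-t)}-1\big)\ge b\gamma(s+L-t).
$$
Now (10) gives $cb\gamma L^2/2\le2b(1+\Theta L)$, which contradicts (23). Thus $B>b$ at all times.

By (11), every event changes the input by at least $(b/(C+\theta/c))^{1/2}$. If $z[t]\to0$, then $U^c\to0$, so there are finitely many events and $d$ tends to the last input value. Integrating (22) over $[t,t+1]$ and letting $t\to\infty$ shows that this value is zero.

Finally, for the solutions of Lemma 4 and all their positive multiples, $d^2\le C\epsilon^2b$ up to the first event. For small $\epsilon$ there is therefore no event, and the plant rests away from zero. ∎

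## IV. Performance-Barrier Event-Triggered Control with the Exact Residual

The function $V=\hat V+V_2$ depends on the unmeasured observer error. Its residual is nevertheless measurable, because (12) expresses $e^{-\gamma t}V_2(0)-V_2(t)$ through $\tilde y$ alone. This leads to the following mechanism.

**Definition 2.** In Definition 1, replace $W$ by $W^*=(B^*-X)_+$, where
$$
\dot B^*=-\gamma B^*+D\tilde y^2,\qquad B^*(0)=X(0).\tag{24}
$$

The minimum dwell-time $\tau$, the well-posedness argument, and (9) are unchanged.

**Theorem 5.** *Under Assumption 1, the following hold for Definition 2 and every $c>0$.*

*(i) Along every solution whose reading satisfies $|X-\hat V|\le\sigma\hat V$ with $\sigma<1$, in particular under (R1)–(R3),*
$$
V(t)\le\frac{1+\sigma}{1-\sigma}\,e^{-\gamma t}V(0).\tag{25}
$$
*By (13), this is a GES estimate with constants independent of $c$.*

*(ii) If $X=\hat V$, then $W^*(t)=e^{-\gamma t}V(0)-V(t)$ for all $t\ge0$.*

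*(iii) Let $X=\hat V$, and run Definition 1 up to an event $t_j$ while computing (24). Switching to Definition 2 at $t_j$ does not make the next event occur earlier.*

*Proof.* By (12) and (24),
$$
B^*(t)=e^{-\gamma t}\big(X(0)+V_2(0)\big)-V_2(t).\tag{26}
$$

(i) Let $Z=\hat V-B^*/(1-\sigma)$, so that $Z(0)\le0$. Wherever $Z>0$, we have $X>B^*$ and hence $W^*=0$. There, (9) and (24) give $\dot Z\le-\gamma Z$. Thus $Z\le0$ at all times. With (26),
$$
(1-\sigma)V\le(1-\sigma)\hat V+V_2\le e^{-\gamma t}\big(X(0)+V_2(0)\big)\le(1+\sigma)e^{-\gamma t}V(0).
$$

(ii) For $\sigma=0$, part (i) shows that $\hat V\le B^*$. So $W^*=B^*-\hat V$, and (26) gives the claim.

(iii) With $G=1$, we have $\mathcal M[B^*]=B^*$, and so $\dot B^*\ge F_\nu[B^*]+D\tilde y^2$. Lemma 2 and (9) give $B\le B^*$ along the solution of Definition 1.

Let $m$ and $m^*$ be the dynamic variables without and with the switch, both computed with the input held on $[t_j,t_{j+1})$. They have the same initial value and share the signals $V_1,f,d,Q$. Wherever $m>m^*$,
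$$
W=B-V_1-fd^2-m\le B^*-V_1-fd^2-m^*\le W^*,
$$
so (7) gives $\frac d{dt}(m-m^*)\le0$. Hence $m^*\ge m\ge0$ on $[t_j,t_{j+1})$, and the switched mechanism has no new event before $t_{j+1}$. ∎

When the observer starts at the true state, $\tilde y=0$ and $B^*$ is a fixed exponential barrier of the kind used in [7]–[9]. The failures of Section III are therefore caused by the running maximum, and not by the use of a performance residual.

## V. An Example

The figures in this section follow from the formulas above and involve no simulation. We take the plant of [1], with $\lambda_1=\lambda_2=1$, $c_1=1$, $c_2=1.5$, and $q=\rho=0.5$. Its open-loop eigenvalues are the zeros of
$$
3\cos k+5(s-1)\frac{\sin k}k,\qquad k=\sqrt{1.5-s^2}.
$$
This function is negative at $s=0$ and positive at $s=1$, so the plant is unstable. In particular $\mathcal K\ne0$, and the errors of Theorem 3 produce unbounded solutions.

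Choose $\mu=0.5$, $\delta=\nu_0=0.1$, $a_1=1$, and $\eta=\gamma=0.1$, with $A$ large enough. Then $\nu=\eta$, and Theorem 2(i) gives the exact margin $0.05/c$ for $c\geq1$. This is $5\%$ at $c=1$ and $0.05\%$ at $c=100$. With the value $\eta=1$ used in [1], the margin is at most $0.5/c$.

Next, keep $\eta=\gamma=0.1$ and let $g$ be a sinusoid of amplitude $\sigma$ and period $P=0.02$. Then $\mathrm{Var}^+(h_\eta)=\ln\frac{1+\sigma}{1-\sigma}$. By Theorem 2(ii), GES holds for every $c$ if $\sigma<\tanh(0.001)\approx0.1\%$, and attractivity fails for all large $c$ if $\sigma$ exceeds this value. Under Definition 2, a $10\%$ error of any frequency only multiplies the bound on $V$ by $11/9$, whatever the value of $c$.

## VI. Conclusion

For $2\times2$ linear hyperbolic PDEs satisfying Assumption 1, the running-maximum barrier requires the Lyapunov function to be evaluated with a relative accuracy of order $1/c$. When $\nu=\eta$, the margin is known exactly, and a scalar equation with maxima decides GES for every continuous periodic relative error. When $\nu<\eta$, our sufficient and necessary conditions differ, and the exact margin remains open. Replacing the running maximum by a scalar filter of the squared output estimation error recovers the full-state residual and removes the dependence of the margin on $c$. Extending this construction to sampled measurements is a natural next step.

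## References

[1] E. Somathilake and M. Diagne, "Observer-based performance-barrier event-triggered control of $2\times2$ linear hyperbolic PDEs," arXiv:2604.02508, 2026.

[2] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, vol. 52, no. 9, pp. 1680–1685, 2007.

[3] A. Girard, "Dynamic triggering mechanisms for event-triggered control," *IEEE Trans. Autom. Control*, vol. 60, no. 7, pp. 1992–1997, 2015.

[4] R. Vazquez, M. Krstic, and J.-M. Coron, "Backstepping boundary stabilization and state estimation of a $2\times2$ linear hyperbolic system," in *Proc. IEEE CDC-ECC*, 2011, pp. 4937–4942.

[5] N. Espitia, "Observer-based event-triggered boundary control of a linear $2\times2$ hyperbolic systems," *Systems & Control Letters*, vol. 138, 104668, 2020.

[6] B. Rathnayake and M. Diagne, "Global exponential stabilization of $2\times2$ linear hyperbolic PDEs via dynamic event-triggered backstepping control," *Automatica*, vol. 183, 112617, 2026.

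[7] P. Ong and J. Cortés, "Performance-barrier-based event-triggered control with applications to network systems," *IEEE Trans. Autom. Control*, vol. 69, no. 7, pp. 4230–4244, 2024.

[8] B. Rathnayake, M. Diagne, J. Cortés, and M. Krstic, "Performance-barrier event-triggered control of a class of reaction–diffusion PDEs," *Automatica*, vol. 174, 112181, 2025.

[9] P. Zhang, B. Rathnayake, M. Diagne, and M. Krstic, "Performance-barrier event-triggered PDE control of traffic flow," *IEEE Trans. Autom. Control*, 2025, arXiv:2501.00722.

[10] D. P. Borgers and W. P. M. H. Heemels, "Event-separation properties of event-triggered control systems," *IEEE Trans. Autom. Control*, vol. 59, no. 10, pp. 2644–2656, 2014.

[11] K. J. A. Scheres, R. Postoyan, and W. P. M. H. Heemels, "Robustifying event-triggered control to measurement noise," arXiv:2209.00849, 2022.

[12] N. Baloul, L. Baudouin, S. Ervedoza, T. Liard, and P. Lissy, "Observer-based event-triggered control of infinite-dimensional linear systems," arXiv:2610.37069, 2026.

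[13] A. Halanay, *Differential Equations: Stability, Oscillations, Time Lags*. Academic Press, 1966.

[14] D. D. Bainov and S. G. Hristova, *Differential Equations with Maxima*. Chapman & Hall/CRC, 2011.

[15] D. P. Bertsekas and I. B. Rhodes, "Recursive state estimation for a set-membership description of uncertainty," *IEEE Trans. Autom. Control*, vol. 16, no. 2, pp. 117–128, 1971.
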